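# Probabilistic and Deterministic Inductive Inference with Ordinal Bounds on Mind Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare probabilistic and deterministic inference of total recursive functions when mind changes are bounded by a recursive ordinal $\alpha$. Each strategy may count down in a recursively enumerable well-order of its own choice. Write $\alpha=\omega^{e_1}+\dots+\omega^{e_s}+k$, where $e_1\ge\dots\ge e_s\ge1$ and $k$ is finite.

It is shown that if no $e_i$ is a successor ordinal greater than 2, then randomness can be removed exactly when the probability of success exceeds $1-\frac1{2^{k+1}(s+2)-1}$. For every other $\alpha$, beginning with $\omega^3$, there is a single class that is identifiable with every probability less than 1 but not deterministically. The critical probabilities of Kriķis and Freivalds are also extended to every recursive $\alpha$.

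If the counters must be Kleene notations, the same classification holds with "greater than 3" in place of "greater than 2". If they must be written in Cantor normal form ($\alpha<\varepsilon_0$), the first alternative always holds.

## 1 Introduction

A strategy reads the values $f(0),f(1),\dots$ of a total recursive function and occasionally outputs a hypothesis. It identifies $f$ if its last hypothesis is a program for $f$. A probabilistic strategy also tosses a fair coin. It identifies a class with probability $p$ if it identifies each member with probability at least $p$.

Kriķis and Freivalds [8] proved that a strategy with at most $k$ mind changes and success probability above $\frac{2^{k+2}-2}{2^{k+2}-1}$ can be made deterministic at no cost in mind changes. They also proved that this number cannot be lowered. Their theorem ruled out an assertion of Wiehagen, Freivalds and Kinber [13] that, for a fixed bound on mind changes, randomness can help at probabilities arbitrarily close to 1. We determine how far the theorem extends when the bound is an ordinal. At certain ordinals the rejected assertion turns out to be true.

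A *scale* is a recursively enumerable (r.e.) set of rationals that is well-ordered by $<$. Every r.e. linear order with decidable comparison embeds effectively in the rationals, so we may form sums and lexicographic products of scales. A strategy *with scale $W$* attaches to each hypothesis a *counter* from $W$, smaller than all its previous counters. It makes *at most $\alpha$ mind changes* if $W$ has order type at most $\alpha+1$. For finite $\alpha$ this is the usual notion. We write $EX_\alpha$ for the collection of classes identifiable deterministically with at most $\alpha$ mind changes, and $EX_\alpha(p)$ for those identifiable in this way with probability $p$.

Throughout, $\alpha$ is a recursive ordinal and

$$\alpha=\lambda+k,\qquad \lambda=\omega^{e_1}+\dots+\omega^{e_s},\qquad e_1\ge\dots\ge e_s\ge1,\qquad D=2^k(s+2),$$

where $k,s\ge0$ are finite. We call $\alpha$ *exceptional* if some $e_i$ is a successor ordinal greater than 2.

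If $\alpha$ is not exceptional, then $EX_\alpha(p)=EX_\alpha$ exactly when $p>\frac{2D-2}{2D-1}$ (Theorems 1 and 2). If $\alpha$ is exceptional, the equality fails for every $p<1$, although the deterministic strategy is free to choose its scale (Theorem 3). Thus the threshold is $4/5$ at $\omega$ and $\omega^2$, it is 1 at $\omega^3$, and it is $4/5$ again at $\omega^\omega$. Section 5 treats two narrower kinds of scales.

For finite $\alpha$, Theorems 1 and 2 are the two theorems of [8], whose case $\alpha=0$ is due to Freivalds [6]. Daley and Kalyanasundaram [5] found further critical probabilities for finite bounds. Without any bound the threshold is $1/2$ (Pitt [10]). Ordinal bounds were introduced by Freivalds and Smith [7]. Ambainis [1] showed that their power depends on the notation already at $\omega^2$, and more general counters were studied in [2, 12]. We know of no earlier determination of the threshold for a transfinite bound.

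We use the following notation. A *run* is an infinite sequence $r$ of coin tosses. For a string $\sigma$ of function values, $h_\sigma(r)$ and $c_\sigma(r)$ are the last hypothesis and counter produced in $|\sigma|$ steps on input $\sigma$, if there are any. They are computable and depend on finitely many tosses. A program *computes* a string $\sigma$ if it returns $\sigma(x)$ for every $x<|\sigma|$.

## 2 From Probabilistic to Deterministic Strategies

**Theorem 1** *If $\alpha$ is not exceptional, then success probability above $\frac{2D-2}{2D-1}$ gives no advantage over deterministic identification with at most $\alpha$ mind changes. In symbols,*

$$p>\frac{2D-2}{2D-1}\ \Rightarrow\ EX_\alpha(p)=EX_\alpha .$$

**Proof.** The deterministic strategy will observe the counters of all runs of a probabilistic one. The main difficulty is to combine them into a single counter without increasing the order type. We deal with this first.

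### 2.1 Combining the Counters

Let $L=\{a_0,a_1,\dots\}$ be a scale of type $\omega^e$, $e\ge1$, enumerated without repetition. A *state* is a function from runs to $L$ that depends on finitely many tosses. A *descent* is a tuple $\pi=(\eta;x_0,\dots,x_m)$, where $\eta>0$ is rational and the states $x_i$ satisfy

$$x_{i+1}\le x_i\ \text{ on every run},\qquad \Pr[x_{i+1}<x_i]\ge\eta .$$

Put $x_\pi=x_m$. The descents with a given root $(\eta;x_0)$ form a decidable tree $T$. Give them distinct code numbers $\#\pi$ that increase under extension. A *ranking* of $T$ is a map into a linear order that strictly decreases under proper extension.

**Lemma 1** *(a) $T$ has a ranking by ordinals less than $\omega^e$.*

*(b) If $e$ is 1, 2 or a limit ordinal, then $T$ has a computable ranking into a scale of type less than $\omega^e$. Both are obtained uniformly from the root.*

**Proof of (a).** Identify $L$ with $\omega^e$ and use induction on $e$, starting from the trivial case $e=0$. Choose $d<e$ such that all values of $x_0$ are below $\omega^{d+1}$. Write $x_i=\omega^du_i+v_i$ with $u_i$ finite and $v_i<\omega^d$. The integers $\nu_i=\lfloor2\mathbf E u_i/\eta\rfloor$ do not increase.

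Let $j$ be least with $\nu_j=\nu_m$. Then $\Pr[u_i\ne u_j]<\eta/2$ for $j\le i\le m$. Put $v'_i=v_i$ where $u_i=u_j$, and $v'_i=0$ elsewhere. Now $(\eta/2;v'_j,\dots,v'_m)$ is a descent in $\omega^d$, and by induction it has a rank $\gamma<\omega^d$. Give $\pi$ the rank $\omega^d\nu_m+\gamma$. Extending $\pi$ either lowers $\nu_m$, or preserves it and lowers $\gamma$.

**Proof of (b) for $e=1$.** The expected position of the state in $L$ drops by at least $\eta$ at each step. Hence only finitely many lengths occur in $T$. Rank by length, in reverse order.

For the other two cases let $b$ be the largest value of $x_0$. For finite $P\subseteq L$ put $w_P(x)=\mathbf E\,|\{a\in P:a\le x\}|$. If $x'\le x$, then

$$\Pr\big[P\cap(x',x]\ne\emptyset\big]\le w_P(x)-w_P(x').\tag{1}$$

**Proof of (b) for $e=2$.** We begin with an observation that holds for any $L$.

**Claim 1** *Let $\pi'$ extend $\pi$, and suppose that $(x_{\pi'},x_\pi]$ contains a limit point of $L$ with probability less than $\eta/2$. Then $\pi'$ is at most $2Q/\eta$ steps longer than $\pi$, where $Q$ is the largest finite part of the ordinal position of a value of $x_\pi$.*

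**Proof.** On a run that passes no limit point the value drops at most $Q$ times. Each step lowers the value on a set of such runs of probability greater than $\eta/2$. □

Put $\nu_j(\pi)=\lfloor2w_P(x_\pi)/\eta\rfloor$ for $P=\{a_0,\dots,a_j\}$. Only finitely many limit points of $L$ are at most $b$. Call $j$ *large* if $P$ contains all of them. For large $j$, (1) and Claim 1 show that the extensions of a given descent that keep the same $\nu_j$ have bounded length.

We cannot recognize large $j$, so we use the following computable function. Let $a_l$ be the least element above $a_u$ among $a_0,\dots,a_{u-1}$. Put $g_j(u)=l$ if this element exists, $l>j$ and $a_l\le b$. Otherwise put $g_j(u)=u$. The values that $g_j$ takes infinitely often are exactly the indices $l>j$ of limit points $a_l\le b$. There are finitely many of them, and there are none precisely when $j$ is large.

The *depth* of $\pi$ in a set $Y\subseteq T$ is the number of its proper initial segments in $Y$. The procedure $\mathrm{Rank}(Y,j)$ assigns positions to the members of a decidable set $Y$.

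1. Split $Y$ into finitely many *layers*, ordered by the value of $\nu_j$.
2. Within a layer, let $t(\pi)$ be the greatest depth in that layer of a member with code at most $\#\pi$. Let $\pi^\circ$ be the shortest initial segment of $\pi$ in the layer. Split the layer into *zones*, ordered by the value of
$$z(\pi)=\min\{g_j(u):t(\pi^\circ)\le u\le t(\pi)\}.$$
3. Give all members of depth 0 in a zone one common position, at the top of the zone. Apply $\mathrm{Rank}(\cdot,j+1)$ to the rest of the zone.

We use $\mathrm{Rank}(T,0)$. Each recursive call lowers the depth of a descent. Its position is therefore a computable finite sequence $(\nu_0,z_0,\dots,\nu_j,z_j,\infty)$, and positions are compared lexicographically. Under extension $\nu_j$ does not increase, and within a layer neither does $z$. Together with step 3 this shows that we have a ranking.

It remains to bound the order type. A set, layer or zone with bounded depths receives finitely many positions. This follows by induction on the bound, since bounded $t$ allows only finitely many zones.

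Now consider a layer with unbounded depths. For each $u$ only finitely many of its members have $t(\pi)\le u$. Suppose that $g_j$ takes the value $l$ for the last time at $u_l$. Then every $\pi$ in zone $l$ has $t(\pi^\circ)\le u_l$, so it extends one of finitely many members of the layer.

If $j$ is large, this applies to every nonempty zone. Each zone then has bounded depths, and the positions of the layer have type at most $\omega$.

If $j$ is not large, let $l$ be the number of a nonempty zone that exceeds all values taken infinitely often by $g_j$. There is $u>u_l$ with $g_j(u)<l$. Every member of zone $l$ has $t(\pi)<u$, so this zone is finite. Hence all but finitely many zones of the layer are finite.

Downward induction on $j$, starting from a large index, now shows that $\mathrm{Rank}(Y,j)$ always has type less than $\omega^2$.

**Proof of (b) for limit $e$.** We order $T$ itself by a modification of the Kleene–Brouwer ordering. Call $T$ the *piece* of generation 0, and put $\eta_j=\eta/2^{j+1}$.

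Let $Y$ be a piece of generation $j$ with root $\pi$, and put $P(Y)=\{a_0,\dots,a_{\#\pi}\}$. Split $Y\setminus\{\pi\}$ into finitely many layers, ordered by the value of $\lfloor w_{P(Y)}/\eta_j\rfloor$ at the last state. Each minimal member of a layer, together with its extensions in that layer, forms a piece of generation $j+1$, called a *child* of $Y$. Order the children within a layer by the codes of their roots, order each child recursively, and put $\pi$ on top. This gives a decidable linear order in which extensions are smaller. Different pieces have different roots.

To estimate its type we attach a set $Z(Y)\subseteq L$ to each piece. Let $Z(T)=\{a:a\le b\}$. For a child $Y'$ of $Y$ with root $\pi'$, let

$$Z(Y')=\{a\in Z(Y):\ a\le v\text{ and }P(Y)\cap(a,v]=\emptyset\text{ for some value }v\text{ of }x_{\pi'}\}.$$

By (1) and induction, every member $\pi$ of a piece $Y$ of generation $j$ satisfies

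$$\Pr[x_\pi\notin Z(Y)]\le\eta_0+\dots+\eta_{j-1}=\eta-2\eta_j.\tag{2}$$

Below, $2d$ denotes the ordinal product $2\cdot d$, which doubles only the finite part of $d$.

**Claim 2** *If $Z(Y)$ has type less than $\omega^{d+1}$, then $Y$ is well-ordered with type less than $\omega^{2d+3}$.*

**Proof.** We use induction on $d$. If $d=0$, let $P^*=Z(Y)$. Otherwise $Z(Y)$ has type $\omega^dc+\gamma$ with $c$ finite and $\gamma<\omega^d$. Let $P^*$ then consist of the suprema in $L$ of its initial segments of types $\omega^d,\dots,\omega^dc$. Among $Y$ and its descendants, all but finitely many pieces $Y'$ have $P(Y')\supseteq P^*$. Call these pieces *settled*.

Each child of a settled piece $Y'$ has type less than $\omega^{2d+1}$, for the following reasons.

- If $d=0$, then by (1) and (2) every step from a member of $Y'$ lowers $w_{P(Y')}$ by at least $2\eta_j$, where $j$ is the generation of $Y'$. So the children are single points.
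- If $d>0$, every set $\{a\in Z(Y):a\le v,\ P^*\cap(a,v]=\emptyset\}$ has type less than $\omega^d$. So does a finite union of such sets. The inductive hypothesis therefore applies to the child with some $d'<d$, and $2d'+3\le2d+1$.

A layer is a sum of at most $\omega$ children, so a settled piece has type less than $\omega^{2d+2}$. Now use induction on the number of unsettled descendants. An unsettled piece has finitely many unsettled children, each of type less than $\omega^{2d+3}$, and its other children have type less than $\omega^{2d+2}$. Its own type is thus less than $\omega^{2d+3}$. □

Claim 2 applies to $T$ with some $d<e$. Since $e$ is a limit, $2d+3<e$. This proves Lemma 1. □

### 2.2 Construction of the Deterministic Strategy

In this subsection $\alpha$ may be exceptional. Let $F$ be a probabilistic strategy with at most $\alpha$ mind changes. By enlarging its scale we may assume that the type is exactly $\alpha+1$. Cut the scale into consecutive blocks $W_1,\dots,W_{s+k+1}$ of types $\omega^{e_1},\dots,\omega^{e_s},1,\dots,1$. There are finitely many cut points, so each block is a scale.

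Let $W_{\le i}$ be the union of the first $i$ blocks, let $\beta_i$ be its type, and put $m_i(\sigma)=\Pr[c_\sigma\in W_{\le i}]$. Define

$$\theta_i=i\quad(0\le i\le s),\qquad\theta_i=2\theta_{i-1}+2\quad(i>s).$$

Then $\theta_{s+k}=D-2$ and $\theta_{s+k+1}=2D-2$.

Fix a rational $\varepsilon>0$. The *level* of $\sigma$ is the least $i$ with $m_i(\sigma)>\theta_i\varepsilon$, or $\infty$ if there is no such $i$. It is computable, is never 0, and does not increase when $\sigma$ is extended.

**Lemma 2** *There is a deterministic strategy $G$ with the following properties.*

1. *$G$ identifies every $f$ that has a prefix of finite level and that $F$ identifies with probability greater than $1-\varepsilon$.*
2. *The hypotheses of $G$ can be labelled by strictly decreasing ordinals, each depending only on the values read so far. At the first prefix of finite level $i$, $G$ outputs a hypothesis with label less than $\beta_i$.*
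3. *If $\alpha$ is not exceptional, $G$ can be given a scale of type at most $\alpha+1$.*

**Proof.** Phase $i$ of $G$ begins at the first prefix $\sigma$ of level $i$ and lasts until the level drops. Put $X=\{r:c_\sigma(r)\in W_{\le i}\}$, so that $\Pr X>\theta_i\varepsilon$.

Correctness matters only when $f$ is as in property 1 and phase $i$ is the last. In that case the runs whose counter ever enters $W_{\le i-1}$ have probability at most $\theta_{i-1}\varepsilon$. Let $A$ be the set of runs in $X$ whose last hypothesis is correct and whose last counter is in $W_i$. Then

$$\Pr A>\Pr X-(\theta_{i-1}+1)\varepsilon.\tag{3}$$

*Case $i>s$.* Here we use the majority vote of [8]. By (3), $\Pr A>\frac12\Pr X$. Since $W_i$ is a single point, the runs in $A$ output nothing after $\sigma$. The strategy $G$ outputs one program. On each argument it simulates all $h_\sigma(r)$ with $r\in X$, and returns a value once that value has been obtained with total probability above $\frac12\Pr X$. This program computes $f$.

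*Case $i\le s$.* Put $\eta=(\Pr X-\theta_i\varepsilon)/2$, so that $\Pr A>2\eta$. Let $L$ be $W_i$ with a new least element $\bot$. For a prefix $\tau$ extending $\sigma$, put $x_\tau(r)=c_\tau(r)$ if $r\in X$ and $c_\tau(r)\in W_i$, and $x_\tau(r)=\bot$ otherwise.

The strategy *marks* $\sigma$. It marks a later prefix $\tau'$ whenever $\Pr[x_{\tau'}<x_\tau]\ge\eta$, where $\tau$ is the most recently marked prefix. The marked states form a descent. By Lemma 1(a) there is a last marked prefix $\tau$. The runs of $A$ that output a hypothesis after $\tau$ have probability at most $\eta$. Hence $h_\tau$ is a program for $f$ with probability greater than $\eta$.

At each marked prefix $\tau$, the strategy lists the programs $h_\tau(r)$, weighted by their probabilities, and amalgamates them in a standard way (compare [10]). It outputs a program that defines its values in succession. Having defined a string $\rho$, this program searches for a value $y$ and for listed programs of total weight at least $\eta$ that compute $\rho y$. It then appends $y$.

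While reading $f$, the strategy simulates its own hypothesis. If it finds a wrong value, it deletes from the list the programs that supported that value, and outputs the amalgam of the remaining list. There are at most $\lfloor1/\eta\rfloor$ such deletions per mark, and correct programs are never deleted. After the last mark and the last deletion, the hypothesis makes no error and each of its searches succeeds. So it computes $f$.

*Labels.* In a phase $i\le s$, label a hypothesis by the triple consisting of

- the code of the root of the current descent,
- the rank of that descent, and
- $\lfloor1/\eta\rfloor$ minus the number of deletions since the last mark.

These triples decrease lexicographically. Those with a fixed root have type less than $\omega^{e_i}$, so all of them together form an order $V_i$ of type at most $\omega^{e_i}$. For $i>s$ let $V_i$ be a single point. Positions in $V_1+\dots+V_{s+k+1}$ give property 2.

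If $\alpha$ is not exceptional, Lemma 1(b) applies to every infinite block. The sum is then a scale and the labels are computable, which gives property 3. □

### 2.3 Completing the Proof

Let $F$ identify $U$ with probability $p>\frac{2D-2}{2D-1}$. Choose a rational $\varepsilon$ with $1-p<\varepsilon<\frac1{2D-1}$. For $f\in U$, every sufficiently long prefix $\sigma$ satisfies

$$m_{s+k+1}(\sigma)>1-\varepsilon>(2D-2)\varepsilon,$$

and so has finite level. By Lemma 2, $U\in EX_\alpha$. □

## 3 Critical Probabilities for Ordinal Bounds

We now show that the number in Theorem 1 cannot be lowered. As in the finite case, it is the first term of a sequence of critical probabilities,

$$p_\alpha^n=\frac{(D-1)(n+1)}{D(n+1)-1},\qquad n=1,2,\dots$$

Figure 1 gives examples. Its last column is the infimum of the $p$ with $EX_\alpha(p)=EX_\alpha$.

| $\alpha$ | $p^1_\alpha$ | $p^2_\alpha$ | $p^3_\alpha$ | limit | threshold |
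|---|---|---|---|---|---|
| $0$ | 2/3 | 3/5 | 4/7 | 1/2 | 2/3 |
| $1$ | 6/7 | 9/11 | 12/15 | 3/4 | 6/7 |
| $\omega$ | 4/5 | 6/8 | 8/11 | 2/3 | 4/5 |
| $\omega+1$ | 10/11 | 15/17 | 20/23 | 5/6 | 10/11 |
| $\omega\cdot2$ | 6/7 | 9/11 | 12/15 | 3/4 | 6/7 |
| $\omega^2$ | 4/5 | 6/8 | 8/11 | 2/3 | 4/5 |
| $\omega^3$ | 4/5 | 6/8 | 8/11 | 2/3 | 1 |
| $\omega^\omega$ | 4/5 | 6/8 | 8/11 | 2/3 | 4/5 |
| $\omega^{\omega+1}$ | 4/5 | 6/8 | 8/11 | 2/3 | 1 |

Figure 1: Critical probabilities and thresholds

**Theorem 2** *For every recursive $\alpha$ and every $n\ge1$, some class is identifiable with at most $\alpha$ mind changes with probability $p_\alpha^n$ and with no larger probability. In symbols,*

$$\exists U:\quad U\in EX_\alpha(p^n_\alpha)\ \ \&\ \ \forall p>p^n_\alpha:\ U\notin EX_\alpha(p).$$

**Proof.** Put $N=D(n+1)-1$ and $\varepsilon=n/N$, so that $p^n_\alpha=1-\varepsilon$. We use the branching pattern of the guiding table in [8], written as a tree with delays in the manner of Kummer [9]. At each leaf we attach a class of decreasing sequences, of the kind that separates ordinal bounds (compare [7]).

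### 3.1 Construction of the Class

Let $K_1\supseteq\dots\supseteq K_s$ be initial segments of one recursive well-order, of types $\omega^{e_1},\dots,\omega^{e_s}$. Put $\Lambda=K_1+\dots+K_s$. Code its elements $(j,a)$, $a\in K_j$, by positive integers. Let $\mathcal C$ consist of the functions $g$ with $g(0)\ne0$ whose nonzero values code a strictly decreasing sequence in $\Lambda$. For $s=0$ this class is empty.

Take a tree whose root has $n+1$ children and whose nodes of depths $1,\dots,k$ have two children each. Its leaves have depth $k+1$. For the $q$-th probabilistic machine we define strings $\sigma_v$ and $\tau_v$ at the nodes $v$.

At the root, $\sigma_v$ is the single value $q$. Given $\sigma_v$, let $\tau_v=\sigma_v0^t$ for the least $t$, if there is one, such that

$$\Pr\big[h_{\sigma_v0^t}\text{ computes }\sigma_v\text{ within }t\text{ steps}\big]>1-\varepsilon.$$

If $\tau_v$ exists and $v'$ is the $j$-th child of $v$ ($j\ge1$), put $\sigma_{v'}=\tau_vj$.

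For every $q$ we put two kinds of functions into $U$:

- $\sigma_v0^\infty$, whenever $\sigma_v$ exists and $\tau_v$ does not;
- $\tau_vg$, whenever $v$ is a leaf, $\tau_v$ exists and $g\in\mathcal C$.

### 3.2 Identification of the Class

We describe $N$ deterministic strategies, called members, of which at most $n$ fail on any $f\in U$. Following a uniformly chosen member then succeeds with probability at least $p_\alpha^n$. The scale is $\Lambda$ followed by $k+1$ points, which we call $\lambda,\dots,\lambda+k$.

The *plain* program at $v$ computes $\sigma_v0^\infty$. For a child $v'$ of $v$, the program *aimed at $v'$* computes $\sigma_v0^\infty$ if $\tau_v$ does not exist, and $\sigma_{v'}0^\infty$ if it does. Such a program can be found effectively, since the test defining $\tau_v$ is decidable for each $t$.

At each node some members are called *heavy*. On reaching an inner node of depth $j$, they output programs aimed at its children, equally many at each child, with counter $\lambda+k-j$. On reaching a leaf, they output the plain program, with the least element of the summand $K_s$ as counter.

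At the root, $N-n=(D-1)(n+1)$ members are heavy and the other $n$ are silent. When the input moves from a node $v$ of depth $j$ to its child $v'$, the members act as follows.

- Those that were not heavy at $v$ output the plain program at $v'$, with counter $\lambda+k-j$.
- Those that aimed at $v'$ keep their hypotheses.
- Of the remaining members, $n$ stay silent. The rest are the heavy members at $v'$.

At depth 1 there are $(D-2)n=\theta_{s+k}n$ heavy members. A binary step changes $\theta_in$ into $\theta_in/2-n=\theta_{i-1}n$. So the equal divisions are possible, and a leaf has $sn$ heavy members. A member that is not heavy at depth $j$ has no counter below $\lambda+k-j+1$, so all counters decrease. On a function of the first kind only the $n$ silent members can fail.

At a leaf, divide the heavy members into $s$ groups of size $n$. When the code of $(j,a)$ appears, every member outside group $j$ conjectures that all further values are zero. A member that is not heavy uses the counter $(j,a)$. A member of group $i$ uses $(j,a)$ if $j<i$, and $(j-1,a)$ if $j>i$. The counters of group $i$ decrease and lie below the summand $K_s$, as required. On a function of the second kind only the group named by the last code can fail.

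### 3.3 The Lower Bound

Suppose that a strategy $F$ with at most $\alpha$ mind changes identifies $U$ with probability greater than $1-\varepsilon$. Consider the strings built from its index, and use the notation of Section 2.2. Every $\tau_v$ exists. Otherwise, at the first failure along a branch, $\sigma_v0^\infty$ would belong to $U$, and the test would succeed for large $t$.

For $v$ of depth $j$, let $X_v$ be the event $c_{\tau_v}\in W_{\le s+k+1-j}$. Let $S_v$ be the event that $h_{\tau_v}$ computes $\sigma_v$, so that $\Pr S_v>1-\varepsilon$.

Let $v$ have $d$ children. For a child $v'$, a run in $X_v\setminus X_{v'}$ outputs nothing between $\tau_v$ and $\tau_{v'}$, because the block $W_{s+k+1-j}$ is a single point. The strings $\sigma_{v'}$ are pairwise incompatible. Therefore the $d$ sets $(X_v\setminus X_{v'})\cap S_{v'}$ are disjoint subsets of $X_v$, and some child satisfies

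$$\Pr X_{v'}>(1-1/d)\Pr X_v-\varepsilon.$$

At the root, $\Pr X_v>1-\varepsilon=(D-1)(n+1)\varepsilon/n$. So some node of depth 1 has $\Pr X_v>\theta_{s+k}\varepsilon$. After $k$ binary steps we reach a leaf $v$ with $m_s(\tau_v)>s\varepsilon$. For $s=0$ this is already a contradiction.

For $s>0$ the string $\tau_v$ has level at most $s$. The strategy $G$ of Lemma 2 identifies all the functions $\tau_vg$, $g\in\mathcal C$. While reading $\tau_v$ it reaches a label $\gamma<\lambda$.

On the other hand, its last label on $\tau_vg$ is at least the position in $\Lambda$ of the last element coded in $g$. This follows by transfinite induction on that element. Indeed, any smaller element can be inserted beyond the values that $G$ has read when it outputs its last hypothesis, and this forces a smaller label. A function $g$ that codes a single element of position greater than $\gamma$ now gives a contradiction. □

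## 4 Exceptional Ordinals

Lemma 2 supplies a deterministic strategy and ordinal labels for every $\alpha$. At an exceptional ordinal, however, no choice of strategy and scale need make such labels computable.

**Theorem 3** *If $\alpha$ is exceptional, then some class is identifiable with at most $\alpha$ mind changes with every probability less than 1, but not deterministically. In symbols,*

$$\exists U:\quad U\notin EX_\alpha\ \ \&\ \ \forall p<1:\ U\in EX_\alpha(p).$$

**Proof.** Single out a term $\omega^{\delta+1}$ of $\alpha$ with $\delta\ge2$, and write

$$\alpha+1=\mu+\omega^{\delta+1}+\rho,\qquad\rho<\omega^{\delta+2}.$$

We will build a scale with one interval for each deterministic machine. In that interval we place finitely many copies of $\omega^\delta$, at locations that depend on how the machine uses its own counter.

### 4.1 Construction of the Scale

Enumerate a recursive well-order of type $\omega^\delta$. Let $B_i$ be its initial segment ending at the largest of the first $i+1$ enumerated elements. Each $B_i$ has type less than $\omega^\delta$, and the sum of any infinite subsequence of the $B_i$ has type $\omega^\delta$. Put $B=\sum_iB_i$. The next lemma is a simple coding of the kind studied by Ash and Knight [4].

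**Lemma 3** *For every $\Pi^0_4$ predicate $P(z)$ there are uniformly r.e. sets $\Gamma_z\subseteq B$ such that $\Gamma_z$ has type $\omega^\delta$ if $P(z)$ holds, and smaller type otherwise.*

**Proof.** By the theorem of Kreisel, Shoenfield and Wang (see [11, Chapter 14]), there is a recursive $R$ with

$$P(z)\iff\exists^\infty i\ \exists^\infty t\ R(z,i,t).$$

For each $t$ with $R(z,i,t)$, enumerate the next element of the summand $B_i$, if there is one. If $P(z)$ holds, infinitely many summands are enumerated completely. Otherwise almost all summands contribute finite sets. The type is then at most $\gamma+\omega$ for some $\gamma<\omega^\delta$, which is less than $\omega^\delta$ because $\delta\ge2$. □

Fix recursive well-orders $W^-$ and $W^+$ of types $\mu$ and $\rho$. Our scale will have the form

$$W=W^-+\sum_{q<\omega}L_q+W^+,\qquad L_q=\sum_{b<\omega}(B_b+\Gamma_{q,b}),\qquad\Gamma_{q,b}\subseteq B.\tag{4}$$

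Thus $W$ is an r.e. subset of the fixed recursive order obtained by putting $B$ in place of every $\Gamma_{q,b}$. For a given $q$, let $I_b$ be the initial segment of $L_q$ that ends with $\Gamma_{q,b}$. The definitions below make sense for any index $u$ of an r.e. subset $W$ of the fixed order, with $L_q$ and $I_b$ understood as the corresponding parts of $W$.

Let $F_q$ be the $q$-th deterministic machine, and put $n=q+2$. For $x,y\in W^n$ write $y\prec x$ if $y_i\le x_i$ for all $i$, with equality for at most one $i$. A *play* is a nonempty finite $\prec$-decreasing sequence. Code tuples by positive integers $\langle x\rangle$. Let $U_q$ consist of the functions $f$ with $f(0)=q$ whose later nonzero values code a play.

We attach strings to plays. For the empty sequence, let $\sigma_\pi$ be the single value $q$. Given $\sigma_\pi$, search for a string $\tau=\sigma_\pi\langle x\rangle0^t$ such that the hypothesis $h_\tau$ of $F_q$ computes $\tau0$. Let $\sigma_{\pi x}$ be the first one found. For a play $\pi$, let $c(\pi)$ be the counter of $F_q$ at $\sigma_\pi$. This is a partial recursive function.

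A *box* is a product of $n$ factors, each equal to $L_q$ or to some $I_b$. Call a box *cofinal* if the following holds.

> For every $y\in L_q^n$ there are a tuple $y'$ in the box and a play $\pi$ ending in $y$, with $c(\pi)$ defined, such that $c(\pi')\ge c(\pi)$ for every play $\pi'$ ending in $y'$ for which $c(\pi')$ is defined.

This is a $\Pi^0_3$ condition on $u$, $q$ and the box.

Examine $b=0,1,2,\dots$ in turn. If $b_1,\dots,b_{i-1}$ have been selected so far and $i\le n$, *select* $b$ as $b_i$ when the box

$$I_{b_1}\times\dots\times I_{b_{i-1}}\times I_b\times L_q^{\,n-i}\tag{5}$$

is cofinal. At most $n$ numbers are selected. The predicate "$b$ is selected" is recursive in $\emptyset'''$, and hence is $\Pi^0_4$ in $(u,q,b)$.

Lemma 3 now produces, effectively from $u$, an r.e. set of the form (4). By the recursion theorem we may take $u$ to be an index of that very set. We have obtained a scale $W$ in which $\Gamma_{q,b}$ has type $\omega^\delta$ if $b$ is selected for $q$, and smaller type otherwise.

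### 4.2 Properties of the Scale

**Claim 3** *$W$ has type $\alpha+1$, and its part above any $L_q$ has type $\omega^{\delta+1}+\rho$.*

**Proof.** The summands $B_b$ give $L_q$ type at least $\omega^\delta$. Finitely many summands of $L_q$ have type $\omega^\delta$ and the others are smaller, so $L_q$ has type less than $\omega^{\delta+1}$. Every tail of $\sum_qL_q$ therefore has type $\omega^{\delta+1}$. □

**Claim 4** *If $F_q$ has a scale $V$ of type at most $\alpha+1$, then it fails on some function in $U_q$.*

**Proof.** Suppose that $F_q$ identifies $U_q$. Then $\sigma_\pi$ and $c(\pi)$ are defined for every play. The hypothesis at $\sigma_\pi$ predicts a zero where $\sigma_{\pi x}$ has the value $\langle x\rangle$. Hence $c(\pi x)<c(\pi)$.

Let $H(x)$ be the least ordinal position in $V$ of $c(\pi)$, over all plays $\pi$ ending in $x$. Extending a play that attains this minimum shows that

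$$y\prec x\ \Rightarrow\ H(y)<H(x).$$

Let $\Phi$ be the supremum of $H$ on $L_q^n$. It is not attained, because $L_q$ has no largest element. The definition of a cofinal box says that for every $y\in L_q^n$ the box contains $y'$ with $H(y')\ge H(y)$. So a box is cofinal exactly when the supremum of $H$ on it is $\Phi$.

The constant tuples form a $\prec$-chain. Those from $W^-$ show that $H\ge\mu$ on $L_q^n$. Those above $L_q$ show, by Claim 3, that

$$\Phi+\omega^{\delta+1}+\rho\le\mu+\omega^{\delta+1}+\rho.$$

Since $\rho<\omega^{\delta+1}+\rho$, it follows that $\Phi<\mu+\omega^{\delta+1}$. In particular, only finitely many multiples of $\omega^\delta$ lie in $[\mu,\Phi]$.

Call a factor *long* if it is $L_q$, or $I_b$ with $b$ selected. Every nonempty final segment of a long factor has type at least $\omega^\delta$. Suppose that all factors of a box except at most one are long. From any $y$ in the box we can raise the long coordinates simultaneously, leaving any other coordinate fixed. This gives a $\prec$-increasing chain of type $\omega^\delta$ inside the box. The supremum of $H$ on the box is thus at least $H(y)+\omega^\delta$ for every $y$ in it. Consequently this supremum is a multiple of $\omega^\delta$.

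Suppose now that only $i-1<n$ numbers are selected. The box $I_{b_1}\times\dots\times I_{b_{i-1}}\times L_q^{\,n-i+1}$ is cofinal, and it is the increasing union of the boxes (5). Their suprema are multiples of $\omega^\delta$ in $[\mu,\Phi]$, so they take finitely many values. Hence they equal $\Phi$ for all large $b$. But then another number is selected.

So $n$ numbers are selected, and $I_{b_1}\times\dots\times I_{b_n}$ is cofinal. Yet this whole box lies $\prec$-below a constant tuple $y\in L_q^n$. The supremum of $H$ on it is at most $H(y)<\Phi$, a contradiction. □

### 4.3 Completing the Proof

For each $q$ such that $F_q$ makes at most $\alpha$ mind changes, choose $f_q\in U_q$ on which it fails. Let $U$ be the class of these functions. They are recursive, being zero almost everywhere, and $U\notin EX_\alpha$.

Given $p<1$, choose $q_0$ with $1/q_0\le1-p$. Our probabilistic strategy has scale $W$. It first reads $q=f(0)$. If $q<q_0$, it takes a program for $f_q$ from a finite table.

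Otherwise it chooses $i\in\{1,\dots,q+2\}$ uniformly. Whenever it reads the code of a tuple $x$ that is the first tuple or has a smaller $i$-th coordinate than the preceding one, it conjectures that all further values are zero, with counter $x_i$. At most one choice of $i$ misses the last tuple. The probability of success is therefore at least $1-\frac1{q+2}\ge p$. □

The theorem cannot be extended to $p=1$, since $EX_\alpha(1)=EX_\alpha$ for every $\alpha$. To see this, keep a finite sequence of tosses, search for an extension on which the probabilistic strategy outputs another hypothesis, and copy that hypothesis with its counter. The last hypothesis copied is final on a set of runs of positive probability, so it is correct.

## 5 Other Systems of Notation

Counters are often required to be Kleene notations that decrease in $<_{\mathcal O}$ from a notation for $\alpha$, as in [3]. This amounts to allowing only scales of the form $\omega\cdot L'$ followed by finitely many points, where $L'$ is a scale and $\omega\cdot L'$ replaces each of its points by a standard copy of $\omega$. Indeed, a notation splits effectively into its limit and finite parts. Conversely, such a scale has computable successors and fundamental sequences, and so is mapped into $\mathcal O$ by effective transfinite recursion. We call these *Kleene scales*.

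**Theorem 4** *(a) If all strategies must use Kleene scales, then Theorems 1–3 hold with "exceptional" meaning that some $e_i$ is a successor ordinal greater than 3.*

*(b) If $\alpha<\varepsilon_0$ and all strategies must use the ordinals up to $\alpha$ written in Cantor normal form, then the conclusions of Theorems 1 and 2 hold without exception.*

**Proof.** The lower bound in Theorem 2 applies to every scale. Its upper bound allows us to choose $K_1$ of either required kind. So Theorem 2 holds in both settings.

(a) For Theorem 3 we now have $\delta=1+\delta'$ with $\delta'\ge2$. Construct $B_i$ and $\Gamma_z$ for $\delta'$, and replace each point by a copy of $\omega$. The resulting orders have the properties required for $\delta$. Choose $W^-$ and $W^+$ to be Kleene scales. Then $W$ is a Kleene scale, and the rest of the proof is unchanged.

For Theorem 1 only the labels in a phase $i\le s$ need attention. The order $L$ of that phase is effectively isomorphic to $\omega\cdot L'$, where $L'$ has type $\omega^{e'}$ and $1+e'=e_i$. Thus $e'$ is 0, 1, 2 or a limit.

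Project the marked states to $L'$. Retain the first one. Retain a later one whenever its projection is smaller than that of the last retained state with probability at least $\eta/2$. The retained projections form a descent in $L'$. If $e'>0$, we apply Lemma 1(b) and sum over the roots, obtaining a computable ranking of these descents in a scale $V$ of type at most $\omega^{e'}$. If $e'=0$, only the first state is retained, and we let $V$ be a single point.

By Claim 1, at most $2Q/\eta$ unretained states follow a retained one before the next is retained, and $Q$ is now computable. At each retained state, $G$ can therefore compute a bound on the number of hypotheses it will output before the next one. So it can count down in $\omega\cdot V$, a Kleene scale of type at most $\omega^{e_i}$.

(b) On Cantor normal forms the proof of Lemma 1(a) is an algorithm. In a phase $i\le s$, put $M=\lfloor1/\eta\rfloor+1$. Replace a label with rank $\gamma$ and third component $j$ by $\beta_{i-1}+M\cdot\gamma+j$. These counters are computable, decrease, and lie in $[\beta_{i-1},\beta_i)$. In a phase $i>s$ use the counter $\beta_{i-1}$. □

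## 6 Conclusions

Theorems 1–3 determine, for every recursive ordinal $\alpha$, all probabilities $p$ with $EX_\alpha(p)=EX_\alpha$. The first theorem of [8] extends precisely to the ordinals that are not exceptional, and there its constant depends only on the finite part and the number of infinite terms. Theorem 4(b) shows that below $\varepsilon_0$ the failure at the other ordinals comes from the freedom to choose the notation.

We do not claim that the numbers $p_\alpha^n$ are the only critical probabilities above their limit. For finite $\alpha\ge1$, Daley and Kalyanasundaram [5] showed that they are not. For exceptional $\alpha$ we also leave open whether the classes $EX_\alpha(p)$ all coincide when $p<1$ is sufficiently close to 1.
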